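\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\thh}{\widehat{\theta}_n}
\newcommand{\Psh}{\widehat{\Psi}_n}
\newcommand{\inP}{\xrightarrow{\mathcal{P}}}

\begin{document}

\title{On the Asymptotic Normality of the Robust Pseudo-Posterior for Independent Non-homogeneous Data: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $R^{(\alpha)}$-posterior is an outlier-resistant alternative to the Bayes posterior, built from the density power divergence. Majumder, Basu and Ghosh (2019) obtained a Bernstein--von Mises theorem for it under independent non-homogeneous (INH) sampling. We give a short, self-contained proof of that theorem. The posterior and its normal approximation both lie above one explicit function, a quadratic polynomial times a normal density, whose integral is nearly one. The polynomial is negative wherever the Taylor approximation is unavailable, so the bound holds on the whole space. The proof needs no dominated convergence, no normal tail estimate and no limit for the normalizing constant or the information matrix. It treats the expected and the observed information together, and it also shows that the pseudo-posterior mean is asymptotically equivalent to the minimum divergence estimator.
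\end{abstract}

\section{Introduction}\label{SEC:intro}

In fixed-design regression and many similar problems, each observation has its own distribution, although all of them are governed by one parameter. Formally, let $X_1,X_2,\ldots$ be independent with true densities $g_i$, and let $g_i$ be modelled by $\{f_{i,\theta}:\theta\in\Theta\}$, where $\Theta\subseteq\mathbb{R}^p$. This is the independent non-homogeneous (INH) set-up.

A few outliers can seriously distort the Bayes posterior. Ghosh and Basu \cite{GB16} therefore replaced the log-likelihood by a criterion derived from the density power divergence (DPD) of \cite{BHHJ}. Its INH version \cite{GMB} is
\begin{equation}\label{EQ:Q}
Q_n(\theta)=\sum_{i=1}^n\left[\frac1\alpha f_{i,\theta}^{\alpha}(X_i)-\frac1{1+\alpha}\int f_{i,\theta}^{1+\alpha}-\frac1\alpha\right],
\end{equation}
where $\alpha>0$ is fixed and suppressed in the notation. Given a prior probability density $\pi$ on $\Theta$, the $R^{(\alpha)}$-posterior has density
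\begin{equation}\label{EQ:post}
\pi_n(\theta)=\frac{e^{Q_n(\theta)}\pi(\theta)}{\int e^{Q_n}\pi}.
\end{equation}
The main theorem of Majumder, Basu and Ghosh \cite[Theorem 2.1]{MBG} says that $\pi_n$ is asymptotically normal in total variation.

Their proof has the classical form of \cite[Theorem 1.4.2]{GR}. The rescaled integral is cut in two. The inner part is handled by pointwise and dominated convergence, and the outer part by a further expansion and a normal tail estimate. One then normalizes, and finally passes from the expected to the observed information. The shortest version of this argument known to us is due to Miller \cite[Theorems 4 and 6]{Miller}. It rests on the generalized dominated convergence theorem and remains the usual reference for generalized posteriors; see, for instance, \cite{FAM}. It concerns deterministic sequences with convergent Hessians, so an additional compactness argument is needed to apply it here. Finite-sample results such as \cite{HK,KS} avoid limits, at the price of separate local and tail estimates. The convex-analytic approach of \cite{Brunel} requires a concave criterion, which (\ref{EQ:Q}) in general is not.

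In this paper, we replace these steps by one pointwise inequality. Let $\phi\propto e^{-q}$ be the approximating normal density. We show that
\begin{equation}\label{EQ:idea}
\min(\pi_n,\phi)\ \ge\ K^{-1}(1-\eta q)\,\phi\qquad\text{on all of }\mathbb{R}^p,
\end{equation}
with $\eta$ small and $K$ close to one. The right side has integral $(1-\eta p/2)/K$, so the two densities share almost all of their mass. The only Gaussian calculations involved are the mean and the moment generating function of a chi-square variable.

Two of the ingredients are old. Enclosing a log-likelihood locally between two quadratic forms is part of Laplace's method; it was used for posteriors by Walker \cite{Walker} and Chen \cite{Chen}, and in finite samples by Spokoiny \cite{Sp12,Sp13}. Bounding total variation through a common minorant is standard in coupling theory. The step that we have not seen elsewhere is to let the minorant in (\ref{EQ:idea}) change sign, which turns the local lower bound into a global one.

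Section \ref{SEC:BVM} gives the assumptions and the results, and Section \ref{SEC:conclusions} concludes. The complete proof of the main theorem is in Appendix \ref{APP:main}. Appendix \ref{APP:ERPE} deals with the pseudo-posterior mean, and Appendix \ref{APP:C5} with the interpretation of one assumption of \cite{MBG}.

\section{Asymptotic Normality of the \texorpdfstring{$R^{(\alpha)}$}{R(alpha)}-Posterior through a Common Minorant}\label{SEC:BVM}

Put $V_i(x,\theta)=\int f_{i,\theta}^{1+\alpha}-(1+\frac1\alpha)f_{i,\theta}^\alpha(x)$. As in \cite{MBG}, let $\theta_g$ be the best fitting parameter, which minimizes the DPD between $g_i$ and $f_{i,\theta}$ for every $i$. Define
\[
\Psh(\theta)=-\frac1n\nabla^2Q_n(\theta)=\frac1{(1+\alpha)n}\sum_{i=1}^n\nabla^2V_i(X_i,\theta),
\qquad
\Psi_n=E\,\Psh(\theta_g).
\]
We write $|A|$ for the determinant, $\|\cdot\|$ for the Euclidean and operator norms, and $A\preceq A'$ when $A'-A$ is positive semi-definite. Densities on $\Theta$ are extended by zero to $\mathbb{R}^p$.

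The hypotheses in \cite{MBG} are (E1), which consists of Conditions (A1)--(A6) of \cite{GB13}, a separation condition (E2), and a determinant condition (E3). We need only the following consequences of them.

\begin{itemize}
\item[(C1)] On an open ball $U\subseteq\Theta$ centred at $\theta_g$, each $V_i(X_i,\cdot)$ is almost surely thrice differentiable with $|\nabla_{jkl}V_i(X_i,\theta)|\le M^{(i)}_{jkl}(X_i)$, where $n^{-1}\sum_{i=1}^nEM^{(i)}_{jkl}(X_i)=O(1)$ for all $j,k,l$.

\item[(C2)] There is $\lambda_0>0$ such that $\Psi_n\succeq\lambda_0I_p$ for all $n$.

\item[(C3)] For all $j,k$, the variables $Y_i=\nabla_{jk}V_i(X_i,\theta_g)-E\nabla_{jk}V_i(X_i,\theta_g)$ satisfy
\[
\lim_{N\to\infty}\sup_n\frac1n\sum_{i=1}^nE\big[|Y_i|\,I(|Y_i|>N)\big]=0.
\]

\item[(C4)] For each $\delta>0$ there is $\epsilon>0$ such that, with probability tending to one, $Q_n(\theta)\le Q_n(\theta_g)-n\epsilon$ for all $\theta\in\Theta$ with $\|\theta-\theta_g\|>\delta$.

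\item[(C5)] $\log|\Psi_n|=o(n)$.
\end{itemize}

Condition (C1) is contained in (A2), (A3) and (A5). Conditions (C2) and (C3) are parts of (A4) and (A6), respectively, and (C4) is (E2). Given (C2), Condition (C5) is weaker than (E3), understood as a bound on $|\Psi_n|$ for all large $n$. Appendix \ref{APP:C5} examines the other possible reading of (E3).

The minimum DPD estimator (MDPDE) maximizes $Q_n$. Fix any closed ball in $U$ centred at $\theta_g$. By (C1) and (C4), with probability tending to one, maximizers exist and all lie in that ball. Hence the MDPDE is consistent, and it solves $\nabla Q_n=0$ with probability tending to one. From now on, $\thh$ denotes any estimator with these two properties.

\begin{theorem}\label{THM:BVM}
Assume (C1)--(C5), and let the prior density $\pi$ be positive and continuous at $\theta_g$. Let $\pi_n^*$ be the $R^{(\alpha)}$-posterior density of $t=\sqrt n(\theta-\thh)$. Then, both for $A_n=\Psi_n$ and for $A_n=\Psh(\thh)$,
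\begin{equation}\label{EQ:BVM}
\int_{\mathbb{R}^p}\left|\pi_n^*(t)-\frac{|A_n|^{1/2}}{(2\pi)^{p/2}}\,e^{-\frac12t^TA_nt}\right|dt\ \inP\ 0 .
\end{equation}
\end{theorem}

This gives both assertions of \cite[Theorem 2.1]{MBG}. The normal constant is printed there as $(|A_n|/2\pi)^{p/2}$, which is a misprint when $p>1$. The proof also shows that, with probability tending to one, $\pi_n$ is well defined and $A_n$ is positive definite.

The theorem follows from an inequality for a fixed sample.

\begin{lemma}\label{LEM:main}
Let $B\subseteq\Theta$ be a ball containing $\theta_g$ and $\thh$ on which $Q_n$ is twice differentiable, and let $\nabla Q_n(\thh)=0$. For a symmetric positive definite matrix $A$, put
\[
q(\theta)=\frac n2(\theta-\thh)^TA(\theta-\thh),
\]
and let $\phi\propto e^{-q}$ be the $N_p(\thh,(nA)^{-1})$ density. Suppose that, for some $\eta\in(0,1)$ and $a,\epsilon>0$,
\begin{itemize}
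\item[(i)] $(1-\eta)A\preceq\Psh(\theta)\preceq(1+\eta)A$ and $a\le\pi(\theta)\le a/(1-\eta)$ for $\theta\in B$;
\item[(ii)] $Q_n(\theta)\le Q_n(\theta_g)-n\epsilon$ for $\theta\in\Theta\setminus B$;
\item[(iii)] $\eta q(\theta)\ge1$ for $\theta\in\mathbb{R}^p\setminus B$.
\end{itemize}
Then $\pi_n$ is well defined, and
\[
\frac12\int|\pi_n-\phi|\le(p+1)\eta+r,\qquad\text{where }\ r=a^{-1}n^{p/2}|A|^{1/2}e^{-n\epsilon}.
\]
\end{lemma}

The matrix $A$ need not be the Hessian at any particular point. For this reason one argument covers both choices of $A_n$.

\begin{remark}
Suppose that, almost surely, $\thh$ is eventually a root and tends to $\theta_g$, the difference $\Psh(\theta_g)-\Psi_n$ tends to zero, the averages of the $M^{(i)}_{jkl}(X_i)$ stay bounded, and the inequality in (C4) eventually holds. Then the same proof, applied to each sample path, gives almost sure convergence in (\ref{EQ:BVM}).
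\end{remark}

We turn next to the expected $R^{(\alpha)}$-posterior estimator (ERPE), $\widehat\theta_n^E=\int\theta\,\pi_n(\theta)\,d\theta$.

\begin{theorem}\label{THM:ERPE}
Under the assumptions of Theorem \ref{THM:BVM}, if $\int\|\theta\|\pi(\theta)\,d\theta<\infty$, then $\sqrt n\,(\widehat\theta_n^E-\thh)\inP0$.
\end{theorem}

This is \cite[Theorem 2.2(a)]{MBG}. It is derived there from a Laplace expansion that requires six derivatives of $Q_n$ and four of the prior. Our proof does not use this extra smoothness.

\bigskip\noindent
\textbf{Example \ref{SEC:BVM}.1 [Normal linear regression with a fixed design]:}\\
Let $f_{i,\theta}$ be the $N(z_i^T\theta,\sigma^2)$ density with $\sigma$ known, and let the model be correct. Then $\Psi_n$ is a constant multiple of $n^{-1}\sum_{i\le n}z_iz_i^T$. Take scalar covariates equal to $1$ and $2$ on alternate blocks of rapidly increasing length. This design meets the conditions (R1)--(R2) of \cite{MBG}, but $\Psi_n$ has no limit, so a proof for INH data cannot assume one. Also, $Q_n$ is bounded in $\theta$, so (\ref{EQ:post}) is undefined for every improper prior. This is why the prior must be integrable, here as in the proof in \cite{MBG}.
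\hfill$\square$

\section{Conclusions}\label{SEC:conclusions}

The Bernstein--von Mises theorem for the $R^{(\alpha)}$-posterior, in both of its forms, and the first-order behaviour of the ERPE follow by integrating one pair of pointwise bounds. The particular form of the DPD plays no role, and independence is used only in a law of large numbers for the Hessian. Lemma \ref{LEM:main} therefore applies unchanged to other smooth losses and to dependent data. It is not meant to give sharp rates in $n$ or $p$; for those, see \cite{KS}.

\appendix

\section{Proof of Theorem \ref{THM:BVM}}\label{APP:main}

\textbf{Proof of Lemma \ref{LEM:main}.}
Since $\nabla Q_n(\thh)=0$, Taylor's formula and (i) give
\[
-(1+\eta)q\ \le\ Q_n-Q_n(\thh)\ \le\ -(1-\eta)q\qquad\text{on }B.
\]
In particular $Q_n(\theta_g)\le Q_n(\thh)$, so (ii) gives $Q_n-Q_n(\thh)\le-n\epsilon$ on $\Theta\setminus B$. Consider the unnormalized posterior $w=a^{-1}\phi(\thh)\,e^{Q_n-Q_n(\thh)}\pi$, with $w=0$ outside $\Theta$. As $\phi=\phi(\thh)e^{-q}$ and $\phi(\thh)\le n^{p/2}|A|^{1/2}$, we have
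\begin{equation}\label{EQ:bracket}
(1-\eta q)\,\phi\ \le\ w\ \le\ \frac{e^{\eta q}}{1-\eta}\,\phi+r\pi\qquad\text{on all of }\mathbb{R}^p.
\end{equation}
Indeed, on $B$ this follows from the Taylor bounds, the bounds on $\pi$ and $e^{-\eta q}\ge1-\eta q$. Outside $B$ we have $(1-\eta q)\phi\le0\le w\le r\pi$, the first inequality being (iii).

Under $\phi$, the variable $2q$ is $\chi^2_p$, so $\int q\phi=p/2$ and $\int e^{\eta q}\phi=(1-\eta)^{-p/2}$. Thus
\[
0<\int w\le K:=(1-\eta)^{-1-p/2}+r,
\]
and $\pi_n\ge w/K\ge(1-\eta q)\phi/K$. Since $K\ge1$, the last function is also at most $\phi$. This proves (\ref{EQ:idea}), and hence
\[
\frac12\int|\pi_n-\phi|=1-\int\min(\pi_n,\phi)\le1-\frac{1-\eta p/2}{K}\le1-\frac1K+\frac{\eta p}2 .
\]
Finally, $1/(x+r)\ge1/x-r$ for $x\ge1$, so $1/K\ge(1-\eta)^{1+p/2}-r\ge1-(1+p/2)\eta-r$.
\hfill$\square$

\bigskip\noindent
\textbf{Proof of the theorem.}
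We check the hypotheses of the lemma. Let $L_n=n^{-1}\sum_{i\le n}\sum_{j,k,l}M^{(i)}_{jkl}(X_i)$. By (C1), $\sup_nEL_n<\infty$, and the mean value theorem gives
\begin{equation}\label{EQ:Lip}
\|\Psh(\theta)-\Psh(\theta_g)\|\le L_n\|\theta-\theta_g\|,\qquad\theta\in U.
\end{equation}
Truncating the independent centred variables in (C3) at $N$, as in the usual weak law (cf.\ \cite{Chandra}), gives
\[
E\Big|\frac1n\sum_{i=1}^nY_i\Big|\le\frac N{\sqrt n}+\frac2n\sum_{i=1}^nE\big[|Y_i|\,I(|Y_i|>N)\big].
\]
Letting $n\to\infty$ and then $N\to\infty$, we get $\Psh(\theta_g)-\Psi_n\inP0$. By (\ref{EQ:Lip}) and the consistency of $\thh$, either choice of $A_n$ is therefore within $o_p(1)$ of both $\Psh(\theta_g)$ and $\Psi_n$.

Fix $\eta\in(0,1)$ and put $a=\sqrt{1-\eta}\,\pi(\theta_g)$. Let $B\subset U$ be a closed ball about $\theta_g$, with radius $\delta$ so small that $a\le\pi\le a/(1-\eta)$ on $B$ and, by Markov's inequality, $P(\delta L_n>\eta\lambda_0/4)\le\eta$ for all $n$. Take $\epsilon$ from (C4). In view of (C2), the following hold together with probability at least $1-\eta-o(1)$: the equation $\nabla Q_n(\thh)=0$, hypothesis (ii), and
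\[
\frac{\lambda_0}2I_p\preceq A_n\preceq2\Psi_n,\qquad
\delta L_n+\|\Psh(\theta_g)-A_n\|\le\frac{\eta\lambda_0}2,\qquad
\|\thh-\theta_g\|\le\frac\delta2 .
\]
Take $A=A_n$. The first two relations and (\ref{EQ:Lip}) give (i). The first and third give $q\ge n\lambda_0\delta^2/16$ outside $B$, and hence (iii) for large $n$. Moreover, by (C5),
\begin{equation}\label{EQ:r}
r\le a^{-1}(2n)^{p/2}|\Psi_n|^{1/2}e^{-n\epsilon}=e^{-n\epsilon+o(n)}.
\end{equation}
The lemma now yields
\[
\limsup_{n\to\infty}P\Big(\frac12\int|\pi_n-\phi|>(p+2)\eta\Big)\le\eta .
\]
Here $\eta$ is arbitrary, and the substitution $t=\sqrt n(\theta-\thh)$ turns $\int|\pi_n-\phi|$ into the integral in (\ref{EQ:BVM}).
\hfill$\square$

\section{Proof of Theorem \ref{THM:ERPE}}\label{APP:ERPE}

Take $\eta<1/p$ and $n$ large, and work on the event used above. Then (\ref{EQ:bracket}) gives $\int w\ge1/2$, and $t=\sqrt n(\theta-\thh)$ satisfies $\|t\|^2\le4q/\lambda_0$. By symmetry, $\int t\,(1-\eta q)\phi\,d\theta=0$. Subtracting this from $\int t\,w\,d\theta$ and using both sides of (\ref{EQ:bracket}), we get
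\begin{align*}
\sqrt n\,\|\widehat\theta_n^E-\thh\|
&\le2\int\|t\|\,\big[w-(1-\eta q)\phi\big]\,d\theta\\
&\le\frac4{\sqrt{\lambda_0}}\int\sqrt q\left[\frac{e^{\eta q}}{1-\eta}-1+\eta q\right]\phi\,d\theta
+2r\sqrt n\int\|\theta-\thh\|\,\pi(\theta)\,d\theta .
\end{align*}
The second term tends to zero, by (\ref{EQ:r}), the finite prior mean and $\|\thh-\theta_g\|\le\delta/2$. Since $2q$ is $\chi_p^2$ under $\phi$, the integral in the first term equals
\[
\frac{\Gamma((p+1)/2)}{\Gamma(p/2)}\left[(1-\eta)^{-(p+3)/2}-1+\frac{(p+1)\eta}2\right].
\]
This does not depend on $n$ and tends to zero with $\eta$. The event has probability at least $1-\eta-o(1)$, so the theorem follows.
\hfill$\square$

\section{Verification of (C5) from (E1)--(E3)}\label{APP:C5}

Nothing in this appendix is used in the proofs above. Condition (E3) of \cite{MBG} asks that $0<|E\Psh(\theta)|<\infty$ for all $\theta$ and all sufficiently large $n$. We have read the upper bound as uniform in $n$, in line with its verification from bounded covariates in \cite[Example 2.1]{MBG}. Suppose instead that it only means finiteness for each $n$. There are then two cases, according to where (A6) is imposed.

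\medskip\noindent
\textbf{If (A6) holds at each $\theta$ near $\theta_g$, then (C5) is automatic.}
The first half of (A6), displayed for a generic $\theta$ in \cite[Appendix B]{MBG}, is the limit relation in (C3) with $Y_i=\nabla_jV_i(X_i,\theta)$. It implies $E\|n^{-1}\nabla Q_n(\theta)\|=O(1)$. For any small fixed vector $h$, integrating the Hessian from $\theta_g$ to $\theta_g+h$ and using (\ref{EQ:Lip}) gives
\[
\|\Psh(\theta_g)h\|\le\|n^{-1}\nabla Q_n(\theta_g+h)\|+\|n^{-1}\nabla Q_n(\theta_g)\|+L_n\|h\|^2 .
\]
Taking expectations, $\|\Psi_nh\|=O(1)$. Thus $\Psi_n$ is bounded, and (C5) follows with (C2).

\medskip\noindent
\textbf{If (A6) holds only at $\theta_g$, the theorem is false without a growth condition.}
Let $p=\alpha=1$, let the $X_i$ be uniform on $(0,1)$, and let $\pi$ be uniform on $\Theta=(-1,1)\cup(2,3)$. Put $S_i(\theta)=e^{10i}\theta^2$ on $(-1,1)$ and $S_i(\theta)=\theta^2$ on $(2,3)$. Let $C_i\ge1$ bound $s_i=\sqrt{1+S_i}$ and its first three derivatives in absolute value, and put $m_i=4^{-i}C_i^{-2}$. Let $h_i$ equal $m_i^{-1/2}$ on $(0,m_i/2)$, $-m_i^{-1/2}$ on $[m_i/2,m_i)$, and zero elsewhere. Then
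\[
f_{i,\theta}(x)=\frac12+\frac{I(x<m_i)}{2m_i}+s_i(\theta)h_i(x)\ \ge\ \frac12
\]
is a density on $(0,1)$, smooth in $\theta$. Up to a term free of $\theta$,
\[
V_i(x,\theta)=S_i(\theta)-2s_i(\theta)h_i(x).
\]
Since $Eh_i(X_i)=0$, we have $\theta_g=0$ and $E\nabla^2V_i=S_i''\in[2,\infty)$ throughout $\Theta$. Also $\nabla V_i(x,0)=0$. The third derivative and the centred second derivative of $V_i$ are dominated by $2C_i|h_i(X_i)|$, a bounded variable with mean $2^{1-i}$. So (E1) and (E3) hold in their weak readings.

As $\sum m_i<\infty$, almost surely only finitely many $h_i(X_i)$ are non-zero. Hence, almost surely,
\[
Q_n(\theta)-Q_n(0)=-\frac12\sum_{i=1}^nS_i(\theta)+O(1)
\]
uniformly in $n$ and $\theta$. Because $S_i(\theta)\ge\theta^2$, Condition (E2) holds. The integral of $e^{Q_n-Q_n(0)}$ over $(-1,1)$ is $O(e^{-5n})$, whereas its integral over $(2,3)$ is at least a positive multiple of $e^{-9n/2}$. The posterior mass of $(2,3)$ therefore tends to one, while the normal approximation concentrates at $0$. In this example $\log|\Psi_n|\sim10n$, so the $o(n)$ in (C5) cannot be replaced by $O(n)$.

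\end{document}
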